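# Estimating Sobol' indices of any order from two replicated orthogonal arrays: limit theorems and confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobol' indices describe how the variance of a model output is shared among independent inputs. Tissot and Prieur (2012) estimate all the indices of a given order $t$ from two replicated orthogonal arrays of size $n$. For $t=1$ they obtain a central limit theorem, one index at a time, under a sixth moment. They leave open the case $t\ge2$ and the estimation of the asymptotic variance. In this paper we prove, in fixed dimension, a joint central limit theorem for all the indices of order at most $t$, and we estimate its covariance matrix consistently from the same $2n$ evaluations. For $t=1$ a fourth moment suffices. For $t\ge2$ we assume Hölder smoothness greater than $(t-1)/2$, and for $t\ge3$ we modify the way the levels are drawn. No non-adaptive choice of the levels lowers this threshold. Without the modification, even a linear model can have an additional variance at $t=3$, and an error of order $n^{-3/(2t)}$ for $t\ge4$. Finally, we give a different and much larger two-sample design whose estimators are asymptotically normal at rate $\sqrt n$, for every $t$, under a fourth moment alone.

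## 1 Introduction and notation

Sobol' indices (Sobol', 1993) rank the inputs of a model by the share of variance they explain. Their classical Monte Carlo estimators need no regularity and are well understood (Janon et al., 2014; Gamboa et al., 2016), but the number of samples grows with the dimension. Rank estimators (Gamboa et al., 2022; Chhaibi et al., 2026) and kernel estimators (Da Veiga et al., 2023) use a single sample, and rely on regularity to make their bias negligible.

Replicated designs (McKay, 1995; Mara and Rakoto Joseph, 2008) offer another way. Tissot and Prieur (2012, 2015) use two replicated orthogonal arrays of strength $t$ to estimate all the indices of order $t$. Proposition 2 of their 2012 paper treats strength one. The theory for higher strength is left open in their Remark 2, a central limit theorem (CLT) for strength two is conjectured in their Section 5.1.1, and confidence intervals of the right length are asked for in their Section 5.1.2.

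The method was developed further by Gilquin et al. (2019, 2021) and Damblin and Ghione (2021). To our knowledge, neither a CLT for $t\ge2$ nor a consistent variance estimator has been established. The closest limit theorems are those of Loh (1996, 2008) and He and Qian (2014), for the mean of a fixed function over one randomized array. They do not apply here, because the estimators are bilinear in two arrays and each random input value is shared by many rows.

We answer these three questions. At strength one we also weaken the sixth moment to a fourth, make the CLT joint, and remove the dimension from the bias bounds.

Write $[d]=\{1,\dots,d\}$. Let $X$ be uniform on $[0,1]^d$ and let $f\in L^2$ have variance $\sigma^2>0$. All our estimators are invariant under the addition of a constant to $f$, so we assume $\int f=0$. The norm and inner product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The ANOVA decomposition of a function is $g=\sum_{w\subseteq[d]}g_w$, and $E_ug=\sum_{w\subseteq u}g_w$ is its conditional expectation given $X_u$. Put
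$$\mu_u=E_uf,\qquad r_u=f-\mu_u,\qquad V_u=E_u(r_u^2),\qquad \tau_u^2=\|\mu_u\|^2,\qquad S_u=\tau_u^2/\sigma^2 .$$
Thus $S_u$ is the closed Sobol' index. Interaction indices are linear combinations of closed ones, so joint limit theorems cover them too.

For $s>0$, $\mathcal H^s$ denotes the functions on the closed cube that have continuous partial derivatives up to order $\lceil s\rceil-1$, those of top order being Hölder with exponent $s-\lceil s\rceil+1$. This class is stable under products and under the $E_u$, and $\mathcal H^1$ is the Lipschitz class. The dimension $d$ is fixed throughout.

Section 2 reviews the Monte Carlo estimators. Section 3 contains the main result and the confidence intervals. Section 4 examines the role of the levels and of smoothness. Section 5 gives examples and Section 6 concludes. Technical lemmas are proved in the appendices.

## 2 Review of Monte Carlo estimators

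### 2.1 Notation

Consider $n$ pairs of outputs $(Y_j,Y_j')$ whose inputs agree on the coordinates in $u$, and let a bar denote the average over $j$. The estimators of Homma and Saltelli (1996) and of Monod et al. (2006) are
$$\tilde S_u=\frac{\overline{YY'}-\overline Y\;\overline{Y'}}{\overline{Y^2}-(\overline Y)^2},\qquad 
\hat S_u=\frac{\overline{YY'}-\frac14(\overline Y+\overline{Y'})^2}{\frac12(\overline{Y^2}+\overline{Y'^2})-\frac14(\overline Y+\overline{Y'})^2}. \tag{1}$$
A ratio with zero denominator is set to $0$. We shall use
$$\psi_u=f\mu_u-\tfrac12S_uf^2,\qquad H_u=2f\mu_u-\mu_u^2-S_uf^2=(1-S_u)f^2-r_u^2,$$
and, for $x\in[0,1]^u$ and $y,z\in[0,1]^{u^c}$,
$$\begin{aligned}F_u(x,y,z)&=f(x,y)f(x,z)-\tfrac12S_u\big(f(x,y)^2+f(x,z)^2\big)\\&=\psi_u(x,y)+\psi_u(x,z)-\mu_u(x)^2+r_u(x,y)\,r_u(x,z).\end{aligned}\tag{2}$$
Both $H_u$ and $F_u$ have integral zero.

### 2.2 Statistical properties of the estimators

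For independent pairs and $f\in L^4$, Janon et al. (2014) show that $\sqrt n(\hat S_u-S_u)$ is asymptotically normal with variance $\sigma^2_{\mathrm{IID},u}=\|F_u\|^2/\sigma^4$.

For replicated Latin hypercubes, Proposition 2 of Tissot and Prieur (2012) states strong consistency when $f\in L^4$ and asymptotic normality when $f\in L^6$. In the variance, $F_u$ is replaced by its non-additive part. The biases of the numerators and denominators are bounded there by terms of order $d\,\mathbb E[Y^2]/n$.

## 3 Monte Carlo estimators and replicated orthogonal arrays

### 3.1 Notation and definitions

Fix $1\le t<d$ and let $\mathcal U=\{u\subseteq[d]:1\le|u|\le t\}$.

**Definition 1.** A set $A\subseteq[q]^d$ is an *array of strength $t$* (an orthogonal array of index unity) if $a\mapsto a_u$ is a bijection from $A$ onto $[q]^u$ whenever $|u|=t$. It has $n=q^t$ rows.

Such arrays exist for all $q$ when $t=1$, and for all prime powers $q\ge d$ in general (Bush, 1952).

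**Definition 2.** A *random rule of degree $k$ with $m$ nodes* is a random vector $(U_1,\dots,U_m)$ with uniform marginals on $[0,1]$ such that, almost surely, $m^{-1}\sum_jp(U_j)=\int_0^1p$ for every polynomial $p$ of degree at most $k$.

These are stochastic quadrature formulas in the sense of Haber (1969), with equal weights. A single uniform variable $U$ has degree $0$, and $(U,1-U)$ has degree $1$.

Every degree is obtained by combining two known devices: random rotation (Genz and Monahan, 1998) and Archimedes' projection (Kuperberg, 2006). Let $\xi_1,\dots,\xi_m$ be a spherical $k$-design on $\mathbb S^2$, which means that their average integrates polynomials of degree at most $k$ exactly. Such designs exist for every $m\ge Ck^2$ (Bondarenko et al., 2013). If $\Theta$ is uniform on $\mathbb S^2$, then $U_j=(1+\xi_j\cdot\Theta)/2$ is a random rule of degree $k$. In particular, $m$ and $q$ below can both be taken to be powers of two.

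**Definition 3.** Fix a random rule of degree $k$ with $m$ nodes. Let $q=mN$ and let $A$ be an array of strength $t$. The *grid* consists of the nodes
$$x_{i,(c-1)m+j}=\frac{c-1+U^{i,c}_j}{N},\qquad i\in[d],\ c\in[N],\ j\in[m],$$
where the $U^{i,c}$ are independent copies of the rule. Let $\pi_i,\pi_i'$, $i\in[d]$, be independent uniform permutations of $[q]$, independent of the grid. Put $\pi a=(\pi_i(a_i))_{i}$, $\mathcal A=\pi A$ and $\mathcal B=\pi'A$. The two *replicated samples* are the points $x(a)=(x_{i,a_i})_i$ for $a\in\mathcal A$ and for $a\in\mathcal B$.

For $m=1$ and $k=0$ this is Definition 5 of Tissot and Prieur (2012), which we call the *original design*. Limits are taken as $q\to\infty$, with the rule fixed, along an arbitrary sequence of arrays.

We write $g(a)$ for $g(x(a))$, and $\mathcal G$ for the $\sigma$-field of the grid. The averages of $g$ over $\mathcal A$, $\mathcal B$ and $[q]^d$ are $M_{\mathcal A}g$, $M_{\mathcal B}g$ and $\nu(g)$. Each has expectation $\int g$. Put $M=\frac12(M_{\mathcal A}+M_{\mathcal B})$ and
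$$T_u(g,h)=\frac{q^{|u|}}{n^2}\sum_{\substack{a\in\mathcal A,\ b\in\mathcal B\\ a_u=b_u}}g(a)h(b),\qquad u\in\mathcal U .$$
This is an average over pairs in which all rows occur equally often, so
$$T_u(g,h)^2\le M_{\mathcal A}(g^2)\,M_{\mathcal B}(h^2).\tag{3}$$
The estimators are
$$\tilde S_u=\frac{\tilde\tau_u^2}{\tilde\sigma^2}=\frac{T_u(f,f)-M_{\mathcal A}f\,M_{\mathcal B}f}{M_{\mathcal A}(f^2)-(M_{\mathcal A}f)^2},\qquad 
\hat S_u=\frac{\hat\tau_u^2}{\hat\sigma^2}=\frac{T_u(f,f)-(Mf)^2}{M(f^2)-(Mf)^2}.$$
For $|u|=t$ these are the estimators (1) used by Tissot and Prieur. For $|u|<t$ they average over all matching pairs. Reusing the two arrays for lower orders follows Gilquin et al. (2019).

Let $Rg=\sum_{|w|>t}g_w$ and define, for $u,v\in\mathcal U$,
$$\Gamma_{uv}=\frac{2\langle R\psi_u,R\psi_v\rangle+\mathbf 1_{\{u=v,\,|u|=t\}}\|V_u\|^2}{\sigma^4},\qquad 
\tilde\Gamma_{uv}=\Gamma_{uv}+\frac{S_uS_v\|R(f^2)\|^2}{2\sigma^4}.\tag{4}$$

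Finally, put $\kappa=(q/(q-1))^t\le2^t$. Let $P$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree at most $k$ on each cell $[(c-1)/N,c/N)$. Let $P_i$ be $P$ acting on the $i$-th variable, and set
$$e_N(g)^2=\sum_i\|g-P_ig\|^2 .$$
By density of the continuous functions, $e_N(g)\to0$ for every $g\in L^2$. By Taylor's formula, $e_N(g)=O(q^{-s})$ for $g\in\mathcal H^s$ with $s\le k+1$.

### 3.2 Statistical properties of the estimators

**Proposition 1.** *Consider the design of Definition 3, with $f\in L^2$ and $u\in\mathcal U$.*

*(i) $\hat S_u$ and $\tilde S_u$ converge to $S_u$ in probability. If $f\in L^4$ and $t\ge2$, they converge almost surely, however the designs for different $q$ are coupled.*

*(ii) Assume either that $t=1$ and $f\in L^4$, or that $f\in\mathcal H^s$ with $(t-1)/2<s\le k+1$. Then*
$$\sqrt n\,(\hat S_u-S_u)_{u\in\mathcal U}\xrightarrow{\ \mathcal L\ }\mathcal N(0,\Gamma),\tag{5}$$
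*and the same holds for $\tilde S$ with $\tilde\Gamma$. Moreover $\Gamma_{uu}\le\sigma^2_{\mathrm{IID},u}$.*

*(iii) The biases of $\hat\tau_u^2$, $\tilde\tau_u^2$, $\hat\sigma^2$ and $\tilde\sigma^2$ are bounded in absolute value by*
$$\frac{\min\{\sigma^2,e_N(f)^2\}}{N}+\frac{\kappa\sigma^2}{n}.$$
*This is $O(1/n)$ under the assumptions of (ii). For $t=m=1$ it is at most $2\sigma^2/(n-1)$, in every dimension.*

*(iv) If $f\in\mathcal H^s$ with $0<s\le k+1$, then $\hat S_u-S_u=O_{\mathbb P}(n^{-1/2}+q^{-s-1/2})$.*

*Proof.* Let $E_u^\nu$ denote conditional expectation under the uniform measure on the grid, and put $\theta_u^\nu=\nu\big((E_u^\nu f)^2\big)$. We separate the error due to the permutations, studied in Appendix A, from the error due to the grid, studied in Appendix B.

(i) Suppose first that $f\in L^4$. By Lemmas 1 and 3, the variables $T_u(f,f)-\theta_u^\nu$, $(M_{\mathcal A}-\nu)(f^j)$ and $(M_{\mathcal B}-\nu)(f^j)$, $j=1,2$, have second moments $O(q^{-t})$. These tend to zero, and are summable in $q$ when $t\ge2$. By Lemma 6, $\theta_u^\nu\to\tau_u^2$ and $\nu(f^j)\to\int f^j$, with summable deviation probabilities. This proves convergence in probability, and the Borel–Cantelli lemma gives the almost sure statement.

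The argument does not use that $f$ is centred. Since $\mathbb E|M_{\mathcal A}g|\le\|g\|_1$, and $\mathbb E|T_u(g,h)|\le\|g\|\|h\|$ by (3), density gives, in probability,
$$M_{\mathcal A}g,\ M_{\mathcal B}g\to\int g\quad(g\in L^1),\qquad T_u(g,g)\to\|E_ug\|^2\quad(g\in L^2).\tag{6}$$
This completes (i).

(ii) and (iv). Lemma 6 states that $\theta_u^\nu=\nu(2f\mu_u-\mu_u^2)+Q_u$ with $Q_u\ge0$. Hence we have the exact identity
$$\hat\tau_u^2-S_u\hat\sigma^2=W_u+\nu(H_u)+\rho_u,\tag{7}$$
where
$$W_u=T_u(f,f)-\theta_u^\nu-S_u(M-\nu)(f^2),\qquad \rho_u=Q_u-(1-S_u)(Mf)^2 .$$
Lemmas 1, 5 and 6 give
$$\mathbb E\,\nu(H_u)^2\le\frac{e_N(H_u)^2}{N},\qquad \mathbb E|\rho_u|\le\frac{2e_N(f)^2}{N}+\frac{\kappa\sigma^2}{n}.\tag{8}$$
For every $f\in L^4$ and $c\in\mathbb R^{\mathcal U}$, Lemma 4 with $\alpha=\beta=-\frac12\sum c_uS_u$ gives
$$\mathbb E\Big[\exp\Big(\mathrm i\sqrt n\sum_uc_uW_u\Big)\,\Big|\,\mathcal G\Big]\longrightarrow\exp\big(-\tfrac12\sigma^4c^{\mathsf T}\Gamma c\big)\quad\text{in }L^1.\tag{9}$$
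If $t=1$, then $N=n/m$, and (8) shows that $\nu(H_u)+\rho_u=o_{\mathbb P}(n^{-1/2})$. If $f\in\mathcal H^s$ with $s\le k+1$, then $H_u\in\mathcal H^s$, and this sum is $O_{\mathbb P}(q^{-s-1/2}+n^{-1})$. That is $o_{\mathbb P}(n^{-1/2})$ when $s>(t-1)/2$. Since $\hat\sigma^2\to\sigma^2$, we obtain (5) and (iv).

For $\tilde S_u$, identity (7) holds with $M_{\mathcal A}$ in place of $M$ in $W_u$, and with remainder $Q_u-M_{\mathcal A}f\,M_{\mathcal B}f+S_u(M_{\mathcal A}f)^2$. This remainder obeys (8) up to a constant factor. Lemma 4 with $\alpha=-\sum c_uS_u$ and $\beta=0$, followed by the parallelogram identity, gives $\tilde\Gamma$.

To compare variances, consider the three terms of
$$F_u^*(x,y,z)=R\psi_u(x,y)+R\psi_u(x,z)+\mathbf 1_{\{|u|=t\}}\,r_u(x,y)r_u(x,z).\tag{10}$$
By (2), the first is the sum of the ANOVA components of $F_u$ of order greater than $t$ that involve $y$ but not $z$. The second is symmetric to it. The product $r_u(x,y)r_u(x,z)$ is the sum of all components that involve both $y$ and $z$. Therefore $\sigma^4\Gamma_{uu}=\|F_u^*\|^2\le\|F_u\|^2$.

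(iii) Put $\delta=N^{-1}\min\{\sigma^2,e_N(f)^2\}$. By Lemmas 3 and 6,
$$\mathbb E\,T_u(f,f)-\tau_u^2=\mathbb EQ_u\in[0,\delta].$$
Each of $(Mf)^2$, $(M_{\mathcal A}f)^2$ and $M_{\mathcal A}f\,M_{\mathcal B}f$ has expectation $\mathbb E\,\nu(f)^2$ plus an expected conditional covariance given $\mathcal G$. The first term lies in $[0,\delta]$ by Lemma 5. The second is at most $\kappa\sigma^2/n$ in absolute value by Lemma 1. The averages of $f^2$ are unbiased, and the bounds follow by subtraction. ∎

**Remark 1.** Proposition 2 of Tissot and Prieur (2012) also covers one set $u$ of any size with Latin hypercubes. There, $\pi_i'=\pi_i$ for $i\in u$, and the samples are paired row by row. The fourth moment suffices in that case too. Indeed, (7), (8) and the proof of (iii) are unchanged, and $W_u$ is now a centred average of $F_u$ over one array of strength one with $2d-|u|$ columns. Lemma 2 gives its limit law for continuous $f$, and Lemma 1 extends this to $L^4$, as at the end of the proof of Lemma 4.

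**Remark 2.** The exponent $4$ cannot be lowered. Take $d=2$, $t=m=1$, $u=\{1\}$ and $f=x_1-\frac12+g(x_2)$, where $g$ is $x^{-1/p}$ centred and $2<p<4$. Expanding the products and using (A.5) gives
$$\hat\tau_u^2-S_u\hat\sigma^2=-S_u\big(\nu(g^2)-\|g\|^2\big)+O_{\mathbb P}(n^{-1/2}).$$
The first cell contributes to $\nu(g^2)$ an independent summand equivalent to $n^{2/p-1}U^{-2/p}$, with $U$ uniform. Hence $\sqrt n(\hat S_u-S_u)$ is not tight, although $f\in L^{p'}$ for all $p'<p$.

### 3.3 Estimating the covariance matrix from the same two samples

Choose integers $K\to\infty$ with $K/q\to0$. Split $[q]$ into $K$ blocks of consecutive integers whose sizes differ by at most one. For $|w|\le t$, a *$w$-bin* is a subset of $[q]^d$ obtained by prescribing the block of each coordinate in $w$.

Let $\hat E_wg$ be equal, on each $w$-bin, to the mean of $g$ over the rows of $\mathcal A$ in that bin. Put
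$$\hat R=I-\sum_{|w|\le t}\sum_{v\subseteq w}(-1)^{|w\setminus v|}\hat E_v,$$
$$\hat f=f-Mf,\qquad\hat\psi_u=\hat f\,\hat E_u\hat f-\tfrac12\hat S_u\hat f^2,\qquad\hat r_u=\hat f-\hat E_u\hat f,$$
and
$$\hat\Gamma_{uv}=\hat\sigma^{-4}\Big(2M_{\mathcal A}\big(\hat R\hat\psi_u\cdot\hat R\hat\psi_v\big)+\mathbf 1_{\{u=v,\,|u|=t\}}\,T_u(\hat r_u^2,\hat r_u^2)\Big).$$
This matrix is positive semidefinite and requires no new evaluation of $f$.

**Proposition 2.** *If $f\in L^4$, then $\hat\Gamma\to\Gamma$ in probability. Hence, whenever (5) holds and $\Gamma_{uu}>0$, the interval*
$$\hat S_u\pm z_{1-\alpha/2}\,(\hat\Gamma_{uu}/n)^{1/2}$$
*has coverage tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile. For $|u|=t$ one has $\Gamma_{uu}\ge(1-S_u)^2$.*

*Proof.* We first show that, for $p\in\{2,4\}$, $g\in L^p$ and $|w|\le t$,
$$\mathbb E\,M_{\mathcal A}\big(|\hat E_wg-E_wg|^p\big)\to0.\tag{11}$$
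The operator $\hat E_w$ is a contraction of $L^p(M_{\mathcal A})$, $E_w$ is a contraction of $L^p$, and $\mathbb EM_{\mathcal A}|g|^p=\|g\|_p^p$. We may therefore assume that $g$ is continuous, and then that $p=2$.

A bin $D$ contains exactly $n\nu(\mathbf 1_D)$ rows of $\mathcal A$, so $\hat E_wg=M_{\mathcal A}(g\mathbf 1_D)/\nu(\mathbf 1_D)$ on $D$. By Lemma 1, its variance given $\mathcal G$ is at most $\kappa\|g\|_\infty^2/(n\nu(\mathbf 1_D))$. The sum of these variances with weights $\nu(\mathbf 1_D)$ is $O(K^t/n)$, which tends to zero.

The conditional mean is $\nu(g\mathbf 1_D)/\nu(\mathbf 1_D)$. In it, the coordinates in $w$ range over intervals of length $O(1/K)$, and the others are integrated by Riemann sums of mesh $1/N$. By uniform continuity it is within $o(1)$ of $E_wg$ on $D$, uniformly in $D$ and in the grid. This proves (11).

Now $Mf\to0$, $\hat S_u\to S_u$ and $M_{\mathcal A}(f^4)=O_{\mathbb P}(1)$. Thus (11) with $p=4$ and Hölder's inequality show that $M_{\mathcal A}((\hat\psi_u-\psi_u)^2)\to0$ in probability. The operator $\hat R$ is uniformly bounded on $L^2(M_{\mathcal A})$, so (11) with $p=2$ gives $M_{\mathcal A}((\hat R\hat\psi_u-R\psi_u)^2)\to0$. By (6),
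$$M_{\mathcal A}(\hat R\hat\psi_u\cdot\hat R\hat\psi_v)\to\langle R\psi_u,R\psi_v\rangle .$$

The difference $\hat r_u-r_u=E_uf-\hat E_uf$ depends only on the coordinates in $u$. It therefore has the same fourth moment under $M_{\mathcal A}$ and $M_{\mathcal B}$, and this moment tends to zero. By (3) and (6),
$$T_u(\hat r_u^2,\hat r_u^2)=T_u(r_u^2,r_u^2)+o_{\mathbb P}(1)\to\|V_u\|^2 .$$
The coverage statement follows from Slutsky's lemma. Finally, $\|V_u\|\ge\int V_u=\sigma^2(1-S_u)$. ∎

## 4 The role of the levels and of smoothness

### 4.1 The original design

For $t=2$, Proposition 1 applies to the original design as soon as $f$ is Hölder with exponent greater than $1/2$. This proves the CLT conjectured by Tissot and Prieur. We now give an exact criterion for bounded models, and show what changes at higher strength.

Let $H_{u,i}$ be the ANOVA component of $H_u$ indexed by $\{i\}$. Define
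$$\omega_{u,q}=q\sum_{i=1}^d\|H_{u,i}-PH_{u,i}\|^2,\qquad \Delta_{uv}=\frac1{12\,\sigma^4}\sum_{i=1}^d\int_0^1H_{u,i}'H_{v,i}',$$
the second quantity when $f$ is Lipschitz.

**Proposition 3.** *Consider the original design ($m=1$, $k=0$).*

*(i) Let $t=2$ and $f\in L^4$. If $\omega_{u,q}\to0$ for all $u\in\mathcal U$, then (5) holds. If $f$ is bounded, this condition is also necessary.*

*(ii) Let $t=3$ and let $f$ be Lipschitz. Then $\sqrt n(\hat S_u-S_u)_{u\in\mathcal U}$ converges in law to $\mathcal N(0,\Gamma+\Delta)$.*

*(iii) Let $t\ge4$ and let $f$ be Lipschitz. Then $n^{3/(2t)}(\hat S_u-S_u)_{u\in\mathcal U}$ converges in law to $\mathcal N(0,\Delta)$.*

*Proof.* Here $N=q$. The variable
$$\Lambda_u=q\sum_i\nu(H_{u,i})=\sum_{i=1}^d\sum_{l=1}^q(H_{u,i}-PH_{u,i})(x_{i,l})$$
is $\mathcal G$-measurable. It is a sum of independent centred terms, and its variance is $\omega_{u,q}$. Lemma 5 gives
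$$\mathbb E\big(\nu(H_u)-\Lambda_u/q\big)^2\le q^{-2}e_q(H_u)^2.\tag{12}$$

(i) By (7), (8) and (12),
$$q(\hat\tau_u^2-S_u\hat\sigma^2)=qW_u+\Lambda_u+o_{\mathbb P}(1).$$
Since $\sqrt n=q$, sufficiency follows from (9). For the converse, (9) gives
$$\mathbb E\,e^{\mathrm i\lambda(qW_u+\Lambda_u)}=e^{-\lambda^2\sigma^4\Gamma_{uu}/2}\,\mathbb E\,e^{\mathrm i\lambda\Lambda_u}+o(1).$$
So (5) forces $\Lambda_u\to0$ in probability. If $f$ is bounded, the terms of $\Lambda_u$ are bounded by a constant $C$, and $\mathbb E\Lambda_u^4\le3\omega_{u,q}^2+C^2\omega_{u,q}$. The Paley–Zygmund inequality yields
$$\mathbb P\big(\Lambda_u^2\ge\omega_{u,q}/2\big)\ge\frac{\omega_{u,q}}{4(3\omega_{u,q}+C^2)},$$
and therefore $\omega_{u,q}\to0$.

(ii) and (iii). Now $e_q(f)$ and $e_q(H_u)$ are $O(1/q)$, so
$$q^{3/2}(\hat\tau_u^2-S_u\hat\sigma^2)=q^{3/2}W_u+q^{1/2}\Lambda_u+o_{\mathbb P}(1).$$
For a Lipschitz function $h$ of one variable, $q^2\|h-Ph\|^2\to\|h'\|^2/12$. This follows from Taylor's formula when $h\in C^1$, and in general from density and the inequality $q\|h-Ph\|\le\|h'\|$.

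The independent terms of $q^{1/2}\Lambda_u$ are $O(q^{-1/2})$. Lindeberg's theorem then shows that $q^{1/2}(\Lambda_u)_u$ converges to $\mathcal N(0,\sigma^4\Delta)$. For $t=3$, (9) shows that this vector is asymptotically independent of $q^{3/2}(W_u)_u$, which gives (ii). For $t\ge4$, $q^{3/2}W_u\to0$ in probability, which gives (iii). ∎

### 4.2 Sharpness of the smoothness threshold

The next result adapts the bump-function argument of Bakhvalov (1959).

**Proposition 4.** *Let $s>0$, let $u$ contain $1$ but not $d$, and let $0<\varepsilon_q=o(q^{-s-1/2})$. For each $q$ in an infinite set, let $\check S_q$ be an estimator that evaluates $f$ only at points whose first coordinate lies in a set of at most $q$ values. This set may be random but does not depend on $f$. Then there is a fixed $f\in\mathcal H^s$ for which $(\check S_q-S_u)/\varepsilon_q$ is not tight.*

The term $q^{-s-1/2}$ in Proposition 1(iv) is thus optimal. On a non-adaptive grid with $q=n^{1/t}$ values per input, the rate $n^{-1/2}$ can be reached for all $f\in\mathcal H^s$ if and only if $s\ge(t-1)/2$.

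*Proof.* Let $\ell(x)=\sqrt{12}\,(x-\frac12)$. For $h\in\mathcal H^s$ with $|h|\le\frac12$, the function
$$f_h(x)=\ell(x_1)+\sqrt{1+h(x_1)}\;\ell(x_d)$$
belongs to $\mathcal H^s$, and its index is $S_u=1/(2+\int h)$.

Take a nonzero smooth function $\varphi$ supported in $(0,1)$, with $0\le\varphi\le\frac12$. For independent uniform signs $\epsilon_{j,c}$ and an increasing sequence $(q_j)$, set
$$h(x)=\sum_{j\ge1}2^{-j}(2q_j)^{-s}\sum_{c=0}^{2q_j-1}\epsilon_{j,c}\,\varphi(2q_jx-c).$$
The $j$-th term has Hölder norm $O(2^{-j})$, so $h\in\mathcal H^s$ and $|h|\le\frac12$.

At least $q_j$ of the $2q_j$ bumps of scale $j$ vanish at every value used by $\check S_{q_j}$. Condition on the randomness of the estimator, select $q_j$ such bumps, and condition also on all the other signs. The estimator is then fixed, while $\int h$ equals a constant plus $2^{-j}(2q_j)^{-s-1}\int\varphi$ times a sum of $q_j$ independent signs.

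The atoms of this sum have mass $O(q_j^{-1/2})$, and $S_u$, as a function of $\int h$, has derivative at most $-4/25$. Hence
$$\mathbb P\big(|\check S_{q_j}-S_u|\le j\varepsilon_{q_j}\big)\le Cq_j^{-1/2}\big(1+j2^jq_j^{s+1}\varepsilon_{q_j}\big),$$
where $C$ depends only on $s$ and $\varphi$. Choose $q_j$ so large that this is at most $2^{-j}$. By Fubini's theorem, there is a fixed choice of signs for which these probabilities are summable. The corresponding $f_h$ has the required property. ∎

### 4.3 A two-sample design that needs no smoothness

Proposition 4 rests on the small number of values taken by each input. With more values, two samples suffice for every order under a moment condition alone.

Fix a prime power $p\ge d$ and distinct $\alpha_1,\dots,\alpha_d\in\mathbb F_p$. Let $A^0$ and $B^0$ consist of the vectors of values, at these points, of the polynomials of degree less than $t$ and of the monic polynomials of degree $t$, respectively. Both are arrays of strength $t$. Two distinct rows of the same array agree in at most $t-1$ places. Two rows of different arrays agree in at most $t$ places.

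**Definition 4.** Let $t'=4t-2$, so that $t'<dp$, and let $q\ge dp$ be a prime power. Take an array of strength $t'$ with $q$ levels and $dp$ columns. Randomize it as in Owen (1992): permute the levels of each column independently, and draw an independent uniform point in each selected cell. Each of the $q^{t'}$ resulting points $z=(z_{i,l})_{i\in[d],\,l\in\mathbb F_p}$ contributes the points $(z_{i,a_i})_i$, $a\in A^0$, to the first sample, and the points $(z_{i,b_i})_i$, $b\in B^0$, to the second.

Each sample has size $n=p^tq^{t'}$. For $|u|=t$, pair the points that have the same $z$ and satisfy $a_u=b_u$, and define $\hat S_u$ by (1).

**Proposition 5.** *Let $f\in L^4$ and use the design of Definition 4. As $q\to\infty$, the $\hat S_u$ with $|u|=t$ are strongly consistent, and their numerators and denominators have bias $O(1/n)$. The vector $\sqrt n(\hat S_u-S_u)_{|u|=t}$ converges to a centred, possibly degenerate, normal law, whose variances are*
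$$\sigma^{-4}\sum_{|w|>t'}\|(F_u)_w\|^2\ \le\ \Gamma_{uu}\ \le\ \sigma^2_{\mathrm{IID},u}.$$

*Proof.* For $\Phi\in L^2([0,1]^{dp})$, let $\overline\Phi$ be its average over the points $z$, which is unbiased for $\int\Phi$. Conditioning on the permutations and applying Lemma 1 to the cell means gives
$$q^{t'}\operatorname{Var}\overline\Phi\le2^{t'}\|\Phi\|^2.\tag{13}$$
For continuous $\Phi$, Theorem 3.5 of He and Qian (2014) states that $q^{t'/2}(\overline\Phi-\int\Phi)$ converges to $\mathcal N(0,\sum_{|w|>t'}\|\Phi_w\|^2)$. By (13) and density, the same holds for all $\Phi\in L^2$.

Two paired rows agree on $u$ and nowhere else, so each pair involves $2d-t$ distinct coordinates of $z$. Consequently all the averages in (1) are unbiased, and they are of the form $\overline\Phi$. Since $t'\ge2$, (13) gives strong consistency and the bias bounds.

Moreover, $\hat\tau_u^2-S_u\hat\sigma^2=\overline{\Phi_u}+O_{\mathbb P}(1/n)$, where $\Phi_u$ is the mean of $p^t$ copies of $F_u$, one for each pair. Joint normality follows by taking linear combinations.

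Two different pairs share at most $2(t-1)+2t=t'$ coordinates. Their ANOVA components of order greater than $t'$ are therefore orthogonal, and
$$\sum_{|w|>t'}\|(\Phi_u)_w\|^2=p^{-t}\sum_{|w|>t'}\|(F_u)_w\|^2 .$$
This gives the variance. Every component of $F_u$ of order greater than $t$ occurs in (10), which gives the inequality. ∎

**Remark 3.** This construction has $n\ge p^t(dp)^{4t-2}$, so its interest is theoretical. Definition 3 keeps the sample size $q^t$ of the original method.

## 5 Analytical illustrations

### 5.1 A linear model

Let $f(x)=\ell(x_1)+\ell(x_d)$, with $\ell(x)=\sqrt{12}(x-\frac12)$, and let $u=[t]$ with $2\le t<d$. Then $\sigma^2=2$, $S_u=\frac12$, $V_u=1$ and $R\psi_u=0$. The only nonzero main effects of $H_u$ are $H_{u,1}=\frac12(\ell^2-1)$ and $H_{u,d}=-\frac12(\ell^2-1)$. Direct computation gives
$$\Gamma_{uu}=\tfrac14,\qquad\Delta_{uu}=\tfrac12,\qquad\sigma^2_{\mathrm{IID},u}=\tfrac9{20}.$$
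Propositions 1 and 3 yield the following limit variances for $\sqrt n(\hat S_u-S_u)$.

| Strength | Independent pairs | Original design | Rule $(U,1-U)$ |
|---|---|---|---|
| $t=2$ | $9/20$ | $1/4$ | $1/4$ |
| $t=3$ | $9/20$ | $3/4$ | $1/4$ |
| $t=4$ | $9/20$ | not tight; error of order $n^{-3/8}$ | $1/4$ |

With the original design, intervals based on $\sigma^2_{\mathrm{IID},u}$ are conservative here at strength two. They undercover at strength three, and their coverage tends to zero at strength four.

### 5.2 A model with a jump

Let $d=3$, $t=2$, $u=\{1,2\}$ and $f(x)=\mathbf 1_{\{x_1\le1/3\}}-\frac13+\ell(x_3)$. Then $H_{u,1}$ is a step function with a jump of size $(1-S_u)/3$ at $1/3$. When $3$ does not divide $q$, this gives $\omega_{u,q}\ge2(1-S_u)^2/81>0$. By Proposition 3(i), (5) fails for the original design along such $q$.

## 6 Conclusion

For replicated orthogonal arrays, the error has two sources. The permutations contribute a Gaussian term of order $n^{-1/2}$, at every strength and for every $f\in L^4$. Its covariance can be estimated without further model evaluations. The grid contributes a term that is always negligible at strength one. At strength $t$, a suitable rule makes it negligible above smoothness $(t-1)/2$, and no rule does so for all models below that threshold.

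Two questions are not addressed here: normal approximation when $d$ grows with $n$, and a design of moderate size with the properties of Proposition 5.

## Appendix A. Lemmas on the permutations

### A.1 Notation and definitions

The symbols $E_u^\nu$, $R^\nu$, $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ refer to the uniform measure $\nu$ on $[q]^d$. In Lemmas 1 and 2, ANOVA components are also taken with respect to $\nu$. For an array $A$ and a function $g$ on $[q]^d$, put
$$Z(A,g)=|A|^{-1/2}\sum_{a\in A}\big(g(\pi a)-\nu(g)\big).$$
A *slice* of $A$ is obtained by keeping the rows with $a_i=l$ and deleting column $i$. It is an array of strength $t-1$, where strength zero means a single row.

Let $\chi(l,l')=(q\mathbf 1_{\{l=l'\}}-1)/(q-1)$. For all $a,b\in[q]^d$,
$$\mathbb E\,g(\pi a)h(\pi b)=\sum_w\langle g_w,h_w\rangle_\nu\prod_{i\in w}\chi(a_i,b_i).\tag{A.1}$$
For $d=1$ this is the formula for sampling without replacement. The general case follows by tensor products.

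We use the combinatorial CLT of Motoo (1957) in the following form. Let $(c_{l,y})$ be $q\times q$ matrices with zero row and column sums. Suppose that $q^{-2}\sum c_{l,y}^2\to s^2$ and that
$$q^{-2}\sum c_{l,y}^2\mathbf 1_{\{|c_{l,y}|>\epsilon\sqrt q\}}\to0\quad\text{for every }\epsilon>0.$$
Then, for a uniform permutation $\pi$, the sum $q^{-1/2}\sum_lc_{l,\pi(l)}$ converges in law to $\mathcal N(0,s^2)$. Its variance is $\sum c_{l,y}^2/(q(q-1))$.

### A.2 Preliminary results

The first lemma is a form of the variance formula of Owen (1994).

**Lemma 1.** *If $A$ has strength $t$, then $\mathbb EZ(A,g)=0$ and*
$$\mathbb EZ(A,g)^2=\sum_{|w|>t}\kappa_{|w|}\|g_w\|_\nu^2 .$$
*Here $\kappa_r$ depends only on $r,t,q$, lies in $[0,\kappa]$, and tends to $1$ as $q\to\infty$.*

*Proof.* Each $\pi a$ is uniform, so the mean is zero. Exactly $q^{(t-|v|)_+}$ rows agree with a given row on $v$. Expanding the product in (A.1) shows that a component of order $r\ge1$ has weight
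$$\kappa_r=\frac{q^t\beta_{r,t}}{(q-1)^r},\qquad\beta_{r,t}=\sum_{j=0}^r\binom rj(-1)^{r-j}q^{(j-t)_+}.$$
This weight vanishes for $r\le t$ and tends to $1$ for $r>t$. It is nonnegative, being a variance. The same argument applied to iterated slices shows that $\beta_{r,t-j}\ge0$ for $j<t$ and $1\le r\le d-j$. Pascal's rule gives $\beta_{r,t}=\beta_{r-1,t-1}-\beta_{r-1,t}$. Hence, for $r>t$,
$$\beta_{r,t}\le\beta_{r-1,t-1}\le\dots\le\beta_{r-t,0}=(q-1)^{r-t}.\qquad∎$$

Once we condition on the second array, the integrand depends on $q$ and oscillates at the scale of the grid. We therefore need a uniform version of the theorems of Loh (1996) and He and Qian (2014).

**Lemma 2.** *Fix $1\le t<d$, $J$ and $C$. Let $W=\sum_{j=1}^JZ(A^j,g^j)$, where the $A^j$ have strength $t$, $|g^j|\le C$, and all terms use the same permutations. Then*
$$\mathbb Ee^{\mathrm iW}-e^{-\mathbb EW^2/2}\to0\quad\text{as }q\to\infty,$$
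*uniformly in the arrays and the functions.*

*Proof.* We use induction on $t$. By the Cramér–Wold device, the statement for a given strength implies that any fixed number of such sums are jointly asymptotically normal along any sequence on which their covariances converge.

Take any sequence of arrays and functions. Let $\mathcal F_i=\sigma(\pi_1,\dots,\pi_i)$ and $D_i=\mathbb E[W|\mathcal F_i]-\mathbb E[W|\mathcal F_{i-1}]$. By Lemma 1 we may pass to a subsequence on which $\mathbb ED_i^2\to s_i^2$ for each $i$. By successive conditioning, it suffices to prove that
$$\mathbb E[e^{\mathrm iD_i}|\mathcal F_{i-1}]\to e^{-s_i^2/2}\quad\text{in probability}.\tag{A.2}$$

Fix $i$. Let $h^j_y$ be the section of $(E^\nu_{[i]}-E^\nu_{[i-1]})g^j$ at the value $y$ of coordinate $i$. Let $A^j_l$ be the slice of $A^j$ at $a_i=l$, and put $Z_{l,y}=\sum_jZ(A^j_l,h^j_y)$. These variables are $\mathcal F_{i-1}$-measurable and satisfy
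$$\sum_yZ_{l,y}=0,\qquad D_i=q^{-1/2}\sum_lZ_{l,\pi_i(l)} .$$
We establish three properties of this family.

*(a) Covariances.* Only the components of $h^j_y$ with $|w|\ge t$ contribute to $Z_{l,y}$. For such $w$, any $a\in[q]^d$ and any $j'$,
$$\sum_{b\in A^{j'}}\prod_{i'\in w}|\chi(a_{i'},b_{i'})|\le(q-1)^{-|w|}\sum_{v\subseteq w}q^{\max(|v|,t)}\le4^d .$$
A slice has $q^{t-1}$ rows, which cancels the normalization. Thus (A.1) gives a constant $C'$ such that
$$\sum_{l'}|\mathbb EZ_{l,y}Z_{l',y'}|\le C'\quad\text{for all }l,y,y'.\tag{A.3}$$

*(b) The $Z_{l,y}^2$ are uniformly integrable over $q,l,y$.* For $t=1$ they are bounded. For $t\ge2$, consider any sequence of them with $q\to\infty$. By induction, it has a subsequence along which $Z_{l,y}$ converges in law to a normal variable, with convergence of second moments. The squares are uniformly integrable along this subsequence, and the claim follows.

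*(c) The average $q^{-2}\sum_{l,y}(Z_{l,y}^2-\mathbb EZ_{l,y}^2)$ tends to zero in $L^1$.* By (b), we may replace $z^2$ by $\varphi(z)=\min(z^2,B)$ with $B$ fixed. It then suffices to show that $\operatorname{Cov}(\varphi(Z_{l,y}),\varphi(Z_{l',y'}))\to0$ uniformly, outside a vanishing fraction of the quadruples $(l,y,l',y')$.

For $t=1$, $Z_{l,y}$ depends on the images of the entries of $J$ rows. Given $l$, for all but at most $J^2d$ values of $l'$, the two sets of rows have no entry in common in any column. The joint law of their images is then within $O(1/q)$, in total variation, of the product law.

For $t\ge2$, (A.3) shows that $|\mathbb EZ_{l,y}Z_{l',y'}|\le q^{-1/2}$ outside a fraction $O(q^{-1/2})$ of the quadruples. Take any sequence of quadruples satisfying this bound, and a subsequence on which the variances converge. By induction, $(Z_{l,y},Z_{l',y'})$ converges to a pair of independent normal variables. The covariance of the truncated squares therefore tends to zero. This proves (c).

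To conclude, let $\bar Z_y=q^{-1}\sum_lZ_{l,y}$ and $c_{l,y}=Z_{l,y}-\bar Z_y$. The matrix $c$ has zero row and column sums, and $D_i=q^{-1/2}\sum_lc_{l,\pi_i(l)}$. By (A.3), $\mathbb E\bar Z_y^2\le C'/q$. Hence (c) and the variance formula give $q^{-2}\sum c_{l,y}^2\to s_i^2$ in probability, and (b) gives the second condition of Motoo's theorem in $L^1$. Applying that theorem conditionally on $\mathcal F_{i-1}$, along almost surely convergent subsequences, proves (A.2). ∎

**Lemma 3.** *Let $u\in\mathcal U$ and $\theta_u^\nu(g,h)=\langle E_u^\nu g,E_u^\nu h\rangle_\nu$. For $g,h\in L^2$, $\mathbb E[T_u(g,h)|\mathcal G]=\theta_u^\nu(g,h)$. For $g,h\in L^4$,*
$$\mathbb E\big(T_u(g,h)-\theta_u^\nu(g,h)\big)^2\le\frac{\kappa^2}{n}\|g\|_4^2\|h\|_4^2 .$$

*Proof.* Fix the grid. Write $\mu_g=E_u^\nu g$, $r_g=g-\mu_g$ and $V_g=E_u^\nu(r_g^2)$, and similarly for $h$. For $z\in[q]^u$, let $\xi_h(z)$ be the mean of $r_h$ over the rows $b\in\mathcal B$ with $b_u=z$. Then $T_u(g,h)=M_{\mathcal A}(g(\mu_h+\xi_h))$. Both arrays integrate functions of $a_u$ exactly, so
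$$T_u(g,h)-\theta_u^\nu(g,h)=M_{\mathcal A}(r_g\mu_h)+M_{\mathcal B}(\mu_gr_h)+M_{\mathcal A}(r_g\xi_h).\tag{A.4}$$
The first two terms are centred and independent. The third has conditional mean zero given either $\pi$ or $\pi'$. The three terms are therefore orthogonal.

Since $\xi_h(z)=M_{\mathcal B}(q^{|u|}\mathbf 1_{\{b_u=z\}}r_h)$, Lemma 1 gives $\mathbb E\,\xi_h(z)^2\le\kappa q^{|u|-t}V_h(z)$. Apply Lemma 1 to each term of (A.4), conditionally on $\pi'$ for the third. We obtain
$$\operatorname{Var}\big(T_u(g,h)\,|\,\mathcal G\big)\le\frac{\kappa^2}{n}\,\nu\big(V_g\mu_h^2+\mu_g^2V_h+V_gV_h\big)\le\frac{\kappa^2}{n}\,\nu\big(E_u^\nu(g^2)\,E_u^\nu(h^2)\big).\tag{A.5}$$
The last average is at most $(\nu(g^4)\nu(h^4))^{1/2}$. Taking expectations and using the Cauchy–Schwarz inequality completes the proof. ∎

### A.3 Main result

For real numbers $(c_u)_{u\in\mathcal U}$, $\alpha$ and $\beta$, put $\phi=\sum_uc_uf\mu_u$ and
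$$L(f)=\sqrt n\Big(\sum_uc_u\big(T_u(f,f)-\theta_u^\nu(f,f)\big)+\alpha(M_{\mathcal A}-\nu)(f^2)+\beta(M_{\mathcal B}-\nu)(f^2)\Big),$$
$$\Sigma(f)=\|R(\phi+\alpha f^2)\|^2+\|R(\phi+\beta f^2)\|^2+\sum_{|u|=t}c_u^2\|V_u\|^2 .$$

**Lemma 4.** *For every $f\in L^4$, $\mathbb E[e^{\mathrm iL(f)}|\mathcal G]\to e^{-\Sigma(f)/2}$ in $L^1$.*

*Proof.* Suppose first that $f$ is continuous, and fix an arbitrary sequence of grids. Let $\mu_u^\nu$, $r_u^\nu$, $V_u^\nu$ and $\phi^\nu$ be the grid analogues of $\mu_u$, $r_u$, $V_u$ and $\phi$. Grid averages are Riemann sums of vanishing mesh, so these functions converge uniformly to their continuous counterparts.

Let $\xi_u$ be the function $\xi_f$ of the previous proof for the set $u$, and put $\zeta=\sum_uc_ur_u^\nu\xi_u$. By (A.4),
$$L(f)=\sqrt n\,(M_{\mathcal B}-\nu)(\phi^\nu+\beta f^2)+\sqrt n\,(M_{\mathcal A}-\nu)(\phi^\nu+\alpha f^2+\zeta).\tag{A.6}$$
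All these functions are uniformly bounded, and $\zeta$ depends only on $\pi'$. We claim that, in probability,
$$\|R^\nu(\phi^\nu+\alpha f^2+\zeta)\|_\nu^2\to\|R(\phi+\alpha f^2)\|^2+\sum_{|u|=t}c_u^2\|V_u\|^2.\tag{A.7}$$

We have seen that $\mathbb E\|\xi_u\|_\nu^2=O(q^{|u|-t})$. So the sets with $|u|<t$ can be removed from $\zeta$ when proving (A.7).

Let $|u|=t$, let $v\not\supseteq u$, and let $\gamma$ be a uniformly bounded function on the grid that does not depend on the permutations. Then
$$\mathbb E\|E_v^\nu(\gamma\xi_u)\|_\nu^2=O(1/q).\tag{A.8}$$
Indeed, for $z\in[q]^v$ we can write
$$E_v^\nu(\gamma\xi_u)(z)=\nu(\gamma_z\xi_u)=M_{\mathcal B}(\gamma_zr_u^\nu).$$
Here $\gamma_z$ is a function of $a_u$ that is $O(q^{|u\cap v|})$ and vanishes unless $a_{u\cap v}=z_{u\cap v}$. Thus $\gamma_zr_u^\nu$ is centred, and its squared norm is $O(q^{|u\cap v|})=O(q^{t-1})$. Lemma 1 gives (A.8).

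Four facts follow, with convergence in probability.

1. Taking $v=\emptyset$ in (A.8) gives $\langle R^\nu(\phi^\nu+\alpha f^2),\zeta\rangle_\nu\to0$.
2. For $|v|=t$, $E_v^\nu(r_u^\nu\xi_u)$ vanishes if $v=u$, and otherwise tends to zero in norm by (A.8). Hence $\|\zeta-R^\nu\zeta\|_\nu^2\le\sum_{|v|=t}\|E_v^\nu\zeta\|_\nu^2\to0$.
3. For distinct $u,v$ of size $t$, (A.8) gives $\langle r_u^\nu\xi_u,r_v^\nu\xi_v\rangle_\nu=\langle E_v^\nu(r_u^\nu r_v^\nu\xi_u),\xi_v\rangle_\nu\to0$.
4. For $|u|=t$, $\xi_u(z)$ is the value of $r_u^\nu$ at a single row of $\mathcal B$. Hence $\|r_u^\nu\xi_u\|_\nu^2=M_{\mathcal B}(V_u^\nu(r_u^\nu)^2)\to\|V_u\|^2$, by Lemma 1.

Together they prove (A.7).

Now apply Lemmas 1 and 2 to the second term of (A.6), conditionally on $\pi'$. By (A.7), its conditional characteristic function converges in probability to that of a fixed normal law. The first term depends only on $\pi'$, and the same lemmas show that it converges to $\mathcal N(0,\|R(\phi+\beta f^2)\|^2)$. The stated limit thus holds for every sequence of grids, and hence in $L^1$.

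For the general case, bilinearity and Lemmas 1 and 3 give
$$\big(\mathbb E(L(f)-L(g))^2\big)^{1/2}\le C\|f-g\|_4(\|f\|_4+\|g\|_4),$$
with $C$ independent of $q$. The functional $\Sigma$ is continuous on $L^4$. Approximating $f$ in $L^4$ by continuous functions completes the proof. ∎

## Appendix B. Lemmas on the grid

### B.1 Preliminary result

ANOVA components are again taken with respect to Lebesgue measure. We have $\nu=\bigotimes_i\nu_i$, where the $\nu_i$ are the independent empirical measures of the nodes in each coordinate. Write $\nu_u=\bigotimes_{i\in u}\nu_i$.

**Lemma 5.** *For $g\in L^2$ and $j\in\{1,2\}$,*
$$\mathbb E\Big(\sum_{|w|\ge j}\nu(g_w)\Big)^2\le N^{-j}\min\{\operatorname{Var}g(X),\,e_N(g)^2\}.$$

*Proof.* Let $h$ be a centred function of one variable. Exactness of the rule gives $\nu_i(h)=\nu_i(h-Ph)$. This is the mean of $N$ independent centred cell averages. By Jensen's inequality, the second moment of each is at most $N$ times the integral of $(h-Ph)^2$ over its cell. Hence
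$$\mathbb E\,\nu_i(h)^2\le N^{-1}\|h-Ph\|^2\le N^{-1}\|h\|^2 .$$
Apply the first bound in one coordinate $i\in w$, and the second in each other coordinate of $w$. This gives
$$\mathbb E\,\nu(g_w)^2\le N^{-|w|}\|(I-P_i)g_w\|^2 .$$
The variables $\nu(g_w)$ are orthogonal, as one sees by integrating out the nodes of a coordinate that lies in only one of two sets. Finally, $\|(I-P_i)g_w\|\le\|g_w\|$ and $(I-P_i)g_w=((I-P_i)g)_w$. Summing over $w$ gives both bounds. ∎

### B.2 Main result

A sequence converges *completely* if, for every $\epsilon>0$, the probabilities of deviating from the limit by more than $\epsilon$ are summable in $q$. The function $2f\mu_u-\mu_u^2$ below is the classical influence function of $\tau_u^2$, up to a constant (Doksum and Samarov, 1995).

**Lemma 6.** *(i) For $f\in L^2$,*
$$\theta_u^\nu=\nu(2f\mu_u-\mu_u^2)+Q_u,\qquad Q_u\ge0,\qquad\mathbb EQ_u\le N^{-1}\min\{\sigma^2,e_N(f)^2\}.$$
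*(ii) For $g\in L^2$, $\nu(g)\to\int g$ completely. For $f\in L^4$, $\theta_u^\nu\to\|E_uf\|^2$ completely.*

*Proof.* (i) Put $\eta(x_u)=\nu_{u^c}(f(x_u,\cdot))-\mu_u(x_u)$. Then $\theta_u^\nu=\nu_u((\mu_u+\eta)^2)$ and $\nu(f\mu_u)=\nu_u(\mu_u(\mu_u+\eta))$. The identity follows with $Q_u=\nu_u(\eta^2)$. Since $\nu_u$ and $\nu_{u^c}$ are independent, $\mathbb EQ_u=\int\mathbb E\,\eta(x_u)^2\,dx_u$. Apply Lemma 5 with $j=1$ to the sections $f(x_u,\cdot)$ and integrate.

(ii) By Lemma 5 with $j=2$, the non-additive part of $g$ contributes a second moment $O(q^{-2})$, which is summable. For a centred function $h\in L^2[0,1]$ we truncate, as in Hsu and Robbins (1947). Put $h_q=h\mathbf 1_{\{|h|\le q\}}$, so that $\int h_q\to0$. Then
$$\mathbb P\big(\nu_i(h)\ne\nu_i(h_q)\big)\le q\,\mathbb P(|h(X_1)|>q),$$
and independence of the cells gives
$$\mathbb E\Big(\nu_i(h_q)-\int h_q\Big)^4\le3N^{-2}\|h\|^4+16N^{-3}\int h^4\mathbf 1_{\{|h|\le q\}} .$$
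Both right-hand sides are summable in $q$, because $h\in L^2$. This proves the first assertion.

For the second, choose a continuous $g$ with $\|f-g\|<\epsilon$. Then $\|E_u^\nu g\|_\nu\to\|E_ug\|$ uniformly over grids, and
$$\big|\,\|E_u^\nu f\|_\nu-\|E_u^\nu g\|_\nu\big|^2\le\nu\big((f-g)^2\big).$$
Since $(f-g)^2\in L^2$, the right-hand side converges completely to $\|f-g\|^2<\epsilon^2$. As $\epsilon$ is arbitrary, the assertion follows. ∎
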